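# ε-solutions of quasiequilibrium problems with lower semicontinuous data and the absence of ℓ¹

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonempty weak\* compact convex subset of a dual Banach space $E^*$. We prove that all weak\* lower semicontinuous multifunctions of $A$ into itself with nonempty convex values have ε-fixed points in norm, for every $\varepsilon>0$, if and only if no sequence in the unit ball of $E$ is independent on $A$ in Rosenthal's sense. For the dual ball this means that $E$ does not contain $\ell^1$. Neither metrizability nor closed values are assumed. For arbitrary $A$ we bound the optimal tolerance above and below, with sharp constants. Exact fixed points can fail to exist, even for norm closed values, whenever $A$ is not weakly compact. We deduce the existence of ε-solutions, above an explicit threshold, for vector quasiequilibrium problems on compact convex sets. Their operator, constraint and improvement maps are lower semicontinuous and convex-valued, the closure of the constraint map is upper semicontinuous, and the violation vanishes on the diagonal and is uniformly continuous in norm.

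Keywords: Quasiequilibrium problems, ε-solutions, lower semicontinuity, approximate fixed points, independent sequences, Ky Fan inequality.

## 1. Introduction and preliminaries

Quasiequilibrium problems extend the equilibrium problem of Blum and Oettli [1] to constraints that move with the state. Hai and Khanh [5] proposed to study their ε-solutions, because hypotheses ensuring exact solutions are often too expensive. Their theorems apply a fixed point theorem of Fan–Browder type to an enlarged target set, and the constraint map must still have open lower sections. This leaves open which hypotheses a positive tolerance allows one to give up.

The natural replacement for open lower sections is lower semicontinuity. Michael's selection method [11] then gives points that are almost fixed in the topology of the underlying compact convex set. It gives exact fixed points if this set is metrizable and the values are closed and convex, see Wu [16]. Castellani and Giuli [2] obtained approximate quasiequilibria for lower semicontinuous constraints on norm compact sets. Kanzow and Steck [10] treat quasivariational inequalities on weakly compact sets, with feasible points recoverable in norm.

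In infinite dimensions, compactness usually comes from a weak topology, while the tolerance is measured by a norm. We ask when lower semicontinuity in the weak topology alone produces ε-solutions in the norm. For convex-valued maps on compact convex sets, the only obstruction turns out to be an independent sequence in the sense of Rosenthal [14]. We know of no earlier result of this kind. Kalenda [9] characterized the absence of $\ell^1$ by a different property, which concerns norm continuous single-valued maps and weakly approximate fixed point sequences.

Our proof combines infinitely many local selections at random, independently of one another. If no ε-fixed point exists, every one of these choices shifts the mean by ε, and this forces an independent sequence. Averaging over products of partitions of unity is familiar from the approach to Michael's theorem in [13]. Convex combinations of weakly open sets are a standard tool in Banach space geometry [3].

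This section contains the setting and three lemmas. Section 2 gives the existence theorems and shows their sharpness, and Section 3 gives applications.

Throughout, $A$ is a nonempty compact convex subset of a real Hausdorff locally convex space. It carries a *test family* $\mathcal F=-\mathcal F$, that is, a nonempty uniformly bounded family of continuous affine functions separating the points of $A$. Tolerances are measured by the metric
$$\rho(x,y)=\sup_{f\in\mathcal F}\,(f(x)-f(y)).$$
Its topology is finer than that of $A$. Unqualified topological terms refer to the compact topology. The main example is the *dual case*, in which $A\subseteq E^*$ is weak\* compact, $\mathcal F$ is the unit ball of the Banach space $E$, and $\rho(x,y)=\|x-y\|$.

A multifunction $G$ is *lower semicontinuous* (lsc) if $\{x: G(x)\cap O\ne\emptyset\}$ is open for every open set $O$. This property depends only on the closures of the values.

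**Definition 1.1.** Let $a<b$. A family $(f_i)_{i\in I}$ of functions is *independent at $(a,b)$* if, for all disjoint finite $I_0,I_1\subseteq I$, there is a point at which $f_i\le a$ for $i\in I_0$ and $f_i\ge b$ for $i\in I_1$. Put
$$\iota(A)=\sup\{b-a:\ \mathcal F\text{ contains an infinite sequence independent at }(a,b)\},$$
with $\iota(A)=0$ if there is no such sequence.

**Remark 1.1.** (i) By compactness, an independent family in $\mathcal F$ also realizes every infinite pattern. Hence $\iota(A)=0$ if every sequence in $\mathcal F$ has a pointwise convergent subsequence.

(ii) In the dual case, a sequence $(e_n)$ independent at $(a,b)$ satisfies $\|\sum c_ne_n\|\operatorname{diam}A\ge(b-a)\sum|c_n|$. To see this, evaluate at two points with opposite patterns. Thus $\iota(A)=0$ whenever $E$ contains no isomorphic copy of $\ell^1$.

Let $B$ be a second compact convex set with a test family. Let $(Y,d)$ be a linear metric space with an invariant metric, and let $C\ne Y$ be closed with nonempty interior. Put $D=Y\setminus(-\operatorname{int}C)$. Let $K:A\to2^A$, $T:A\to2^B$ and $F:B\times A\times A\to2^Y$ have nonempty values. With the numbering of [5], we consider the following problems.

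(QEP2) Find $\bar x\in\operatorname{cl}K(\bar x)$ and $\bar t\in T(\bar x)$ with $F(\bar t,y,\bar x)\cap D\ne\emptyset$ for all $y\in K(\bar x)$.

(QEP4) Find $\bar x\in\operatorname{cl}K(\bar x)$ and $\bar t\in T(\bar x)$ with $F(\bar t,y,\bar x)\subseteq D$ for all $y\in K(\bar x)$.

Their solutions also solve (QEP1) and (QEP3) of [5], respectively, where $\bar t$ may depend on $y$. An *ε-solution* is defined by replacing $D$ with $\{z:d(z,D)<\varepsilon\}$. This is the most demanding of the three types in [5]. The *violation* is
$$v(t,y,x)=\inf_{z\in F(t,y,x)}d(z,D)\ \text{ for (QEP2)},\qquad v(t,y,x)=\sup_{z\in F(t,y,x)}d(z,D)\ \text{ for (QEP4)}.$$

The next notion is a variant of Holsztyński's universal maps [6]. A polytope is the convex hull of a nonempty finite set.

**Definition 1.2.** Let $S$ be a compact Hausdorff space. A continuous map $p:S\to A$ is *universal* if it agrees at some point with each continuous map of $S$ into a polytope in $A$. For $G:S\to2^A$, let $S_G$ be the closed set of all $\zeta\in S$ such that $(\zeta,p(\zeta))$ lies in the closure of the graph of $G$.

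The identity of $A$ is universal by Brouwer's theorem. The first lemma is the classical approximate selection argument.

**Lemma 1.1.** *If $p$ is universal and $G$ is lsc with nonempty convex values, then $S_G\neq\emptyset$.*

Proof. Let $U$ be an open convex symmetric neighborhood of $0$. The open sets $\{\zeta:G(\zeta)\cap(a+U)\ne\emptyset\}$, $a\in A$, cover $S$. A finite subordinate partition of unity gives a continuous map $s=\sum\psi_a\,a$ with $s(\zeta)\in G(\zeta)+U$. Hence $p(\zeta_U)\in G(\zeta_U)+U$ for some $\zeta_U$. Any cluster point of the net $(\zeta_U)$ belongs to $S_G$. $\square$

The weak compactness step in the next proof follows an argument of van Handel [15] on bracketing numbers.

**Lemma 1.2.** *Let $\omega_1,\omega_2,\dots$ be stochastically independent, finite-valued random variables on a probability space $(\Omega,\mu)$. Let $\mathcal G$ be a uniformly bounded family of measurable functions, and let $0<\gamma<\varepsilon$. Assume that, whenever $\mu(\omega_n=j)>0$, some $g\in\mathcal G$ satisfies*
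$$\mathbb E(g\mid\omega_n=j)\le\mathbb Eg-\varepsilon .$$
*Then, for some $a$, the family $\mathcal G$ contains a sequence independent at $(a,a+\gamma)$.*

Proof. Let $|g|\le M$ for all $g\in\mathcal G$, and put $\eta=(\varepsilon-\gamma)/4$. For a measurable set $R$, the variables $\mu(R\mid\omega_n)-\mu(R)$ are the projections of $1_R$ onto mutually orthogonal subspaces of $L^2(\mu)$. They therefore tend to $0$ in $L^2(\mu)$.

Given a finite measurable partition $\mathcal P$, we can thus find $n,j$ such that $\nu=\mu(\cdot\mid\omega_n=j)$ satisfies $\sum_{R\in\mathcal P}|\nu(R)-\mu(R)|\le\eta/M$. Let $g_{\mathcal P}$ be the corresponding member of $\mathcal G$. Since $\nu\ll\mu$,
$$\varepsilon\le\int g_{\mathcal P}\,d\mu-\int g_{\mathcal P}\,d\nu\le\sum_{R\in\mathcal P}\mu(R)\operatorname{osc}_Rg_{\mathcal P}+\eta .$$
Here $\operatorname{osc}_R$ is the essential oscillation on $R$, and null cells are omitted. Hence the cells with oscillation greater than $\gamma+2\eta$ have total measure at least $\eta/(2M)$.

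For each such cell there is $a\in\eta\mathbb Z\cap[-M,M]$ with
$$\mu(R\cap\{g_{\mathcal P}<a\})>0,\qquad \mu(R\cap\{g_{\mathcal P}>a+\gamma\})>0. \tag{1}$$
There are only finitely many possible values of $a$. So one value $a_{\mathcal P}$ serves for cells whose union $U_{\mathcal P}$ has measure at least some $c>0$ not depending on $\mathcal P$.

Direct the partitions by refinement. Along a subnet, $a_{\mathcal P}=a$ is constant and $1_{U_{\mathcal P}}$ converges weakly in $L^2(\mu)$ to some $u\ge0$ with $\int u\,d\mu\ge c$. Let $R_1,\dots,R_k\subseteq\{u>0\}$ have positive measure. Far enough along the subnet, every $R_i$ is a union of cells of $\mathcal P$ and $\mu(R_i\cap U_{\mathcal P})>0$. The single function $g_{\mathcal P}$ then satisfies (1) for all of $R_1,\dots,R_k$.

Apply this first to $\{u>0\}$, then to the two resulting sets in (1), then to the four resulting sets, and so on. The functions obtained are independent at $(a,a+\gamma)$. $\square$

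**Lemma 1.3.** *Let $(f_i)_{i\in I}\subseteq\mathcal F$ be independent at $(a,b)$. There are a closed set $\Sigma\subseteq A$ and a continuous surjection $\pi:\Sigma\to\{0,1\}^I$ such that*

(i) *$f_i\le a$ where $\pi_i=0$, and $f_i\ge b$ where $\pi_i=1$;*

(ii) *every nonempty relatively open subset of $\Sigma$ contains the preimage of a cylinder, that is, of a set defined by prescribing finitely many coordinates.*

Proof. On the closed set where no $f_i$ takes a value in $(a,b)$, condition (i) defines a continuous map $\pi$. It is onto by Remark 1.1(i). By compactness and Zorn's lemma, there is a minimal closed subset $\Sigma$ on which $\pi$ is onto. If $O\subseteq\Sigma$ is nonempty and relatively open, then $\pi(\Sigma\setminus O)$ is a proper closed set, so it misses a cylinder. $\square$

## 2. Main results

**Theorem 2.1.** *Let $p:S\to A$ be universal, and let $G:S\to2^A$ be lsc with nonempty convex values. For every $\varepsilon>\iota(A)$ there are $\zeta\in S_G$ and $y\in G(\zeta)$ with $\rho(p(\zeta),y)\le\varepsilon$.*

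Proof. Suppose, to the contrary, that
$$\rho(p(\zeta),y)>\varepsilon\qquad\text{for all }\zeta\in S_G,\ y\in G(\zeta). \tag{2}$$

*Step 1: a tree of local selections.* For $n\ge1$ we construct a finite continuous partition of unity $(\psi^n_j)_{j\in J_n}$ on $S$, with closed supports $S^n_j$, and functions $f^n_j\in\mathcal F$. For a word $w\in W_n=J_1\times\dots\times J_n$, write
$$\varphi_w=\prod_{k\le n}\psi^k_{w_k},\qquad S_w=\bigcap_{k\le n}S^k_{w_k}.$$
We also construct nonempty, convex, relatively open sets $O_w\subseteq A$. For the empty word, $\varphi_w=1$, $S_w=S$ and $O_w=A$. For $w\in W_{n-1}$ and $j\in J_n$ we require:

(a) $O_{wj}\subseteq O_w$, and each $f^k_i$ with $k<n$ oscillates by at most $1/n$ on $O_{wj}$;

(b) $G(\zeta)\cap O_{wj}\ne\emptyset$ for $\zeta\in S_{wj}$;

(c) for $\zeta\in S^n_j\cap S_G$,
$$\sum_{w\in W_{n-1}}\varphi_w(\zeta)\sup_{O_{wj}}f^n_j<f^n_j(p(\zeta))-\varepsilon .$$

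Assume that level $n-1$ is constructed, and fix $\xi\in S$. For each $w\in W_{n-1}$ choose $y_w\in O_w$, with $y_w\in G(\xi)$ if $\xi\in S_w$. Since $G(\xi)$ is convex, it contains $y=\sum\varphi_w(\xi)y_w$. If $\xi\in S_G$, then (2) gives $f_\xi\in\mathcal F$ with $f_\xi(y)<f_\xi(p(\xi))-\varepsilon$. Otherwise let $f_\xi$ be arbitrary.

Choose convex, relatively open neighborhoods $O_{w\xi}$ of $y_w$ satisfying (a). If $\xi\in S_G$, take them so small that the inequality in (c), written for $f_\xi$ and $O_{w\xi}$, holds at $\xi$. There is then an open neighborhood $V_\xi$ of $\xi$ such that every $\zeta\in V_\xi$ has the following properties:

- $G(\zeta)\cap O_{w\xi}\neq\emptyset$ for all $w$ with $\xi\in S_w$;
- $\zeta\notin S_w$ for all $w$ with $\xi\notin S_w$;
- the inequality in (c) holds at $\zeta$ if $\xi\in S_G$, and $\zeta\notin S_G$ if $\xi\notin S_G$.

Take a finite subcover $(V_{\xi_j})_{j\in J_n}$ and a partition of unity with $S^n_j\subseteq V_{\xi_j}$. Put $f^n_j=f_{\xi_j}$ and $O_{wj}=O_{w\xi_j}$. Then (a) and (c) hold. If $\zeta\in S_w\cap S^n_j$, the second property gives $\xi_j\in S_w$, and the first gives (b).

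*Step 2: a limit point.* Define
$$G_n(\zeta)=\sum_{w\in W_n,\ \varphi_w(\zeta)>0}\varphi_w(\zeta)\,(G(\zeta)\cap O_w).$$
These sets are nonempty and convex, and $G_{n+1}\subseteq G_n\subseteq G$. Each $G_n$ is lsc. Indeed, the maps $G(\cdot)\cap O_w$ are lsc, the weights are continuous, and terms whose weights tend to zero are negligible because $A$ is bounded. By Lemma 1.1 the decreasing compact sets $S_{G_n}\subseteq S_G$ have a common point $\bar\zeta$. Passing to the limit along the graph of $G_n$, we get
$$f(p(\bar\zeta))\le\sum_{w\in W_n}\varphi_w(\bar\zeta)\sup_{O_w}f\qquad(f\in\mathcal F,\ n\ge1). \tag{3}$$

*Step 3: independence.* Give $\Omega=\prod_nJ_n$ the product probability $\mu$ with $\mu(\omega_n=j)=\psi^n_j(\bar\zeta)$. For $\omega\in\Omega$ choose
$$z(\omega)\in\bigcap_n\operatorname{cl}O_{\omega_1\dots\omega_n}.$$
Let $f$ be any of the functions $f^k_i$. By (a), $f\circ z$ is continuous on $\Omega$, and the right side of (3) tends to $\mathbb E(f\circ z)$. Thus $f(p(\bar\zeta))\le\mathbb E(f\circ z)$.

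If $\psi^n_j(\bar\zeta)>0$, then (c) applies at $\bar\zeta$. Conditioning on $\omega_n=j$ does not change the law of the first $n-1$ coordinates. Hence
$$\mathbb E(f^n_j\circ z\mid\omega_n=j)\le\sum_{w\in W_{n-1}}\varphi_w(\bar\zeta)\sup_{O_{wj}}f^n_j<\mathbb E(f^n_j\circ z)-\varepsilon .$$
Apply Lemma 1.2 to the functions $f^n_j\circ z$, with $\iota(A)<\gamma<\varepsilon$. It yields a sequence in $\mathcal F$ that is independent at some $(a,a+\gamma)$. This contradicts $\gamma>\iota(A)$. $\square$

Define the *critical tolerance*
$$\varepsilon^*(A)=\sup_G\ \inf_{x\in A}\rho(x,G(x)),$$
where $G:A\to2^A$ ranges over all lsc multifunctions with nonempty convex values.

**Theorem 2.2.** *One has*
$$\tfrac12\,\iota(A)\le\varepsilon^*(A)\le\iota(A).$$
*In particular, all such multifunctions have ε-fixed points for $\rho$, for every $\varepsilon>0$, if and only if $\iota(A)=0$.*

Proof. The upper bound is Theorem 2.1 with $p$ the identity.

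For the lower bound, let $(f_n)$ be independent at $(a,b)$. Take $\Sigma$ and $\pi$ from Lemma 1.3, and put $A'=\operatorname{cl}\operatorname{conv}\Sigma$. For $x\in A$ let $\sigma_n(x)=1$ if $f_n(x)\le(a+b)/2$, and $\sigma_n(x)=0$ otherwise. Set
$$G(x)=\operatorname{conv}\{y\in\Sigma:\ \pi_n(y)=\sigma_n(x)\text{ for all but finitely many }n\}. \tag{4}$$
By Lemma 1.3(ii), the set in braces is dense in $\Sigma$. Hence $\operatorname{cl}G(x)=A'$ for every $x$, and $G$ is lsc. If $y\in G(x)$, then $|f_n(y)-f_n(x)|\ge(b-a)/2$ for all large $n$. Therefore $\rho(x,G(x))\ge(b-a)/2$. $\square$

Neither constant can be improved.

**Example 2.1.** Let $A=[-1,1]^{\mathbb N}$, and let $\mathcal F$ consist of the coordinates and their negatives. Then $\iota(A)=2$. Since $\rho(0,\cdot)\le1$, we have $\varepsilon^*(A)=1$.

Now let $A$ be the set of probability measures on $[0,1]$, in the dual case $E=C[0,1]$. Let $G(x)$ consist of the finitely supported probabilities whose supports contain no atom of $x$. Each $G(x)$ is convex and dense in $A$, and $\rho(x,G(x))=2$. Since $\iota(A)\le2$, we get $\varepsilon^*(A)=\iota(A)=2$.

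We turn to quasiequilibrium problems. The metrics of $A$ and $B$ are both denoted by $\rho$.

**Theorem 2.3.** *For problem* (QEP2) *or* (QEP4), *with real-valued violation $v$, assume that*

(i) *$K$ and $T$ are lsc with convex values, and $\operatorname{cl}K(\cdot)$ is upper semicontinuous, or equivalently has closed graph;*

(ii) *$v(t,x,x)=0$ for all $(t,x)\in B\times A$, and for each $\delta>0$ the improvement map*
$$P_\delta(t,x)=\{y\in K(x):v(t,y,x)>\delta\}$$
*is lsc with convex, possibly empty, values;*

(iii) *$|v(t,y,x)-v(t',y',x)|\le h(\rho(t,t'))+h(\rho(y,y'))$ for all arguments, where $h$ is continuous and nondecreasing with $h(0)=0$.*

*Then the problem has ε-solutions for every $\varepsilon>h(\iota(A))+h(\iota(B))$. In particular, it has them for every $\varepsilon>0$ if $\iota(A)=\iota(B)=0$.*

*Conversely, if $0<\varepsilon<\iota(A)/2$, there is a scalar problem on $A$ that satisfies* (i)–(iii), *with $h(r)=r$ and $B$ a point, and has no ε-solution.*

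Proof. Choose $\alpha>\iota(A)$, $\beta>\iota(B)$ and $\delta>h(\alpha)$ with $\delta+h(\beta)<\varepsilon$. The sets
$$A_K=\{x:x\in\operatorname{cl}K(x)\},\qquad S=\{(t,x)\in B\times A_K:P_\delta(t,x)=\emptyset\}$$
are closed. We claim that $p(t,x)=t$ is a universal map from $S$ to $B$.

A continuous map from a closed subset of $B\times A$ into a polytope extends to $B\times A$, by Tietze's theorem and a retraction. So let $s$ map $B\times A$ continuously into a polytope $\Pi\subseteq B$. We must show that $S$ meets the compact set $S'=\{(t,x):t=s(t,x)\}$.

The map $p'(t,x)=x$ from $S'$ to $A$ is universal. Indeed, given a continuous map $s'$ of $S'$ into a polytope $\Pi'\subseteq A$, extend it and apply Brouwer's theorem to $(s,s')$ on $\Pi\times\Pi'$.

Suppose that $S\cap S'=\emptyset$. Then
$$Q(t,x)=\begin{cases}P_\delta(t,x)&\text{if }x\in A_K,\\ K(x)&\text{if }x\notin A_K\end{cases}$$
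has nonempty convex values on $S'$. It is lsc, because $A_K$ is closed and $P_\delta\subseteq K$. Theorem 2.1 gives $(t,x)\in S'_Q$ and $y\in Q(t,x)$ with $\rho(x,y)\le\alpha$.

Since $Q\subseteq K$ and $\operatorname{cl}K(\cdot)$ has closed graph, membership in $S'_Q$ implies $x\in A_K$. Hence $v(t,y,x)>\delta$. But (ii) and (iii) give $v(t,y,x)\le h(\alpha)<\delta$. This proves the claim.

Now apply Theorem 2.1 to $p$ and the multifunction $(t,x)\mapsto T(x)$ on $S$. We obtain $(t,\bar x)\in S$ and $\bar t\in T(\bar x)$ with $\rho(t,\bar t)\le\beta$. Then $\bar x\in\operatorname{cl}K(\bar x)$, and
$$v(\bar t,y,\bar x)\le\delta+h(\beta)<\varepsilon\qquad\text{for all }y\in K(\bar x).$$
Thus $\bar x$ is an ε-solution.

For the converse, take a sequence independent at $(a,b)$ with $c=(b-a)/2>\varepsilon$. Let $G$ and $A'$ be as in the proof of Theorem 2.2. Put $Y=\mathbb R$, $C=\mathbb R_+$, $K\equiv A'$ and
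$$F(t,y,x)=\rho(y,G(x))-c. \tag{5}$$
This function is convex and $1$-Lipschitz in $y$, and nonnegative at $y=x$. The values of $P_\delta$ are dense in $A'$ if $\delta<c$, and empty otherwise. Hence (i)–(iii) hold. For every $x$, each $y\in G(x)\subseteq K(x)$ has violation $c>\varepsilon$. $\square$

**Remark 2.1.** Under (i), the map $P_\delta$ is lsc if $v$ is jointly lsc. It is also lsc if $K$ has open lower sections and each $v(\cdot,y,\cdot)$ is lsc. In general, (ii) allows an improving point to move with $(t,x)$, and only in the compact topology. Theorems 2.7–2.12 of [5] assume open lower sections for both $K$ and $T$. On the other hand, they do not assume (iii) or local convexity.

The next result shows that a positive tolerance is really needed.

**Theorem 2.4.** *In the dual case, assume that $A$ is not weakly compact. Then some lsc multifunction $G:A\to2^A$ with nonempty, convex, norm closed values has no fixed point.*

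Proof. By Grothendieck's double limit criterion [4], there are $a_m\in A$ and $e_n$ in the unit ball of $E$ such that the two iterated limits of $\langle a_m,e_n\rangle$ exist and differ. (Otherwise the restriction operator $E\to C(A)$ would be weakly compact. So would its adjoint, and hence so would $A$.)

Let $E_0$ be the closed span of the $e_n$, let $a$ be a cluster point of $(a_m)$, and put $u_m=(a_m-a)|_{E_0}$. Then $u_m\to0$ weak\* in $E_0^*$. After changing the sign of $(e_n)$ if necessary and discarding finitely many $m$, we have $\lim_nu_m(e_n)\ge\delta>0$ for all $m$. So every convex combination of the $u_m$ has norm at least $\delta$.

In the dual of a separable space, a weak\* null sequence bounded away from zero has a weak\* basic subsequence, by Johnson and Rosenthal [8]. In particular, this subsequence has biorthogonal vectors in the predual. We may therefore assume that $u_m(g_k)=\delta_{mk}$ for some $g_k\in E_0$. Replace $a$ by a cluster point of the subsequence, which does not change the $u_m$.

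Choose $\eta_m>0$ with $\sum\eta_m\|u_m\|<\delta$, and put
$$N(x)=\{m:\langle x-a,g_m\rangle<\eta_m\},\qquad G_0(x)=\operatorname{conv}(\{a\}\cup\{a_m:m\in N(x)\}).$$
The map $G_0$ has open lower sections, so it is lsc. If $N(x)\ne\mathbb N$, let $G(x)$ be the norm closure of $G_0(x)$. If $N(x)=\mathbb N$, let $G(x)$ be the norm closure of $\operatorname{conv}\{a_m:m\in\mathbb N\}$. In both cases $\operatorname{cl}G(x)=\operatorname{cl}G_0(x)$, so $G$ is lsc.

Suppose that $x\in G(x)$. If $m\notin N(x)$, then $\langle y-a,g_m\rangle=0$ for all $y\in G(x)$. Taking $y=x$ gives $m\in N(x)$. Hence $N(x)=\mathbb N$, and $u=(x-a)|_{E_0}$ has norm at least $\delta$.

On the other hand, $u$ belongs to the weak\* compact set $\{\sum c_mu_m:c_m\ge0,\ \sum c_m\le1\}$. Its coefficients satisfy $c_m=u(g_m)<\eta_m$. Hence $\|u\|<\delta$, a contradiction. $\square$

**Example 2.2.** Let $A=B$ be the unit ball of $\ell^1=c_0^*$, so that $\iota(A)=0$. Let $K\equiv A$, and let $T$ be a multifunction given by Theorem 2.4. Put $Y=\mathbb R$, $C=\mathbb R_+$ and
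$$F(t,y,x)=\sum_n2^{-n}(x_n-t_n)(y_n-x_n).$$
By Theorem 2.3 and Remark 2.1, problem (QEP4) has ε-solutions for every $\varepsilon>0$. It has no exact solution, since the choice $y=\bar t$ would give $\bar x=\bar t\in T(\bar x)$.

The values in (4) are not closed. If there is an uncountable independent family, even compact values do not help.

**Theorem 2.5.** *Assume that $\mathcal F$ contains an uncountable family $(f_i)_{i\in I}$ independent at $(a,b)$, and let $0<r<1$. Then there is an lsc multifunction $G:A\to2^A$ with nonempty compact convex values such that $\rho(x,G(x))\ge r(b-a)/2$ for all $x\in A$.*

Proof. Take $\Sigma$ from Lemma 1.3, and put $A'=\operatorname{cl}\operatorname{conv}\Sigma$. Let $g_i=(2f_i-a-b)/(b-a)$ and $g=(g_i)_{i\in I}$, and let $M$ bound all $|g_i|$. On $\Sigma$ we have $|g_i|\ge1$, and all sign patterns occur.

*Step 1.* We show that $L(\sigma)=\{y\in A':g(y)=\sigma\}$ is nonempty and lsc for $\sigma\in[-r,r]^I$. Fix a continuous linear functional $q$. For $u\in\ell^1(I)$ put $m(u)=\max_\Sigma(q-u\cdot g)$, which is also the maximum over $A'$. The minimax theorem gives
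$$\sup_{L(\sigma)}q=\inf_{u\in\ell^1(I)}\,(m(u)+u\cdot\sigma). \tag{6}$$
Choosing signs opposite to those of $u$, we find
$$m(u)+u\cdot\sigma\ge\min_Aq+(1-r)\|u\|_1.$$
So $L(\sigma)\ne\emptyset$, and the infimum in (6) can be restricted to a ball of $\ell^1(I)$ not depending on $\sigma$. This ball is compact for pointwise convergence.

Fix $u$ and $\eta>0$. By Lemma 1.3(ii), the inequality $q-u\cdot g>m(u)-\eta$ holds at all points of $\Sigma$ with certain prescribed signs on a finite set $J$. Given $u'$, choose the remaining signs opposite to those of $u'-u$. This gives
$$m(u')\ge m(u)-\eta-M\sum_{i\in J}|u'_i-u_i|+\sum_{i\notin J}|u_i'-u_i|.$$
Consequently, for $\sigma'\in[-r,r]^I$,
$$m(u')+u'\cdot\sigma'\ge m(u)+u\cdot\sigma'-\eta-(M+1)\sum_{i\in J}|u'_i-u_i|.$$
Thus the function minimized in (6) is jointly lsc for pointwise convergence. Since the minimum is over a compact set, $\sigma\mapsto\max_{L(\sigma)}q$ is lsc.

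Suppose that $L$ is not lsc. The topology of $A$ is the weak topology. So there are $y\in L(\sigma)$, a net $\sigma_\alpha\to\sigma$, a number $\eta>0$ and a continuous linear map $\Lambda$ into some $\mathbb R^k$ with $\operatorname{dist}(\Lambda y,\Lambda L(\sigma_\alpha))\ge\eta$. Choose unit vectors $e_\alpha$ with $\max_{L(\sigma_\alpha)}e_\alpha\cdot\Lambda\le e_\alpha\cdot\Lambda y-\eta$, and let $e$ be a cluster point of them. Then $q=e\cdot\Lambda$ contradicts the preceding paragraph.

*Step 2.* For $s\in\mathbb R^I$ put
$$H(s)=\Big\{\sigma\in[-r,r]^I:\ \sigma_i=r\text{ if }s_i\le0,\quad\sum_{i\in I}s_i^+(\sigma_i+r)\le1\Big\}.$$
This set is nonempty, compact and convex.

To check that $H$ is lsc, fix $\sigma\in H(s)$, a finite set $J\subseteq I$ and $\eta\in(0,1)$. Given $s'$, define $\sigma'$ as follows. For $i\in J$, let $\sigma_i'=r$ if $s_i\le0$, and $\sigma'_i=(1-\eta)\sigma_i-\eta r$ otherwise. For $i\notin J$, let $\sigma_i'=r$ if $s_i'\le0$, and $\sigma_i'=-r$ otherwise. Then $|\sigma_i'-\sigma_i|\le2\eta$ on $J$, and $\sigma'\in H(s')$ whenever $s'$ is close enough to $s$ on $J$.

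Every $\sigma\in H(s)$ satisfies $|\sigma_i-s_i|\ge r$ for some $i$. This is clear if some $s_i\le0$. If all $s_i>0$, the sum defining $H(s)$ has uncountably many nonnegative terms and is finite, so $\sigma_i=-r$ for some $i$.

Finally, set $G(x)=\{y\in A':g(y)\in H(g(x))\}$. Its values are nonempty, compact and convex. It is lsc, being the composition of $g$, $H$ and $L$. The last estimate gives $\rho(x,G(x))\ge r(b-a)/2$. $\square$

**Remark 2.2.** Theorem 2.5 applies to the cube $[0,1]^{\omega_1}$. It also applies to the finitely additive probabilities on $\mathbb N$, since $\mathbb N$ has an uncountable independent family of subsets. Hence metrizability cannot be dropped from the fixed point theorem of [16].

## 3. Applications

### 3.1. Ky Fan inequalities and spaces not containing ℓ¹

Ky Fan's inequality assumes upper semicontinuity of $\phi(\cdot,y)$ for each fixed $y$. The following weaker condition lets $y$ move:

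(R) for every real $c$, the multifunction $x\mapsto\{y\in A:\phi(x,y)<c\}$ is lsc.

**Corollary 3.1.** *For a real Banach space $E$ the following are equivalent, where $A$ ranges over the nonempty weak\* compact convex subsets of $E^*$.*

(i) *$E$ contains no isomorphic copy of $\ell^1$.*

(ii) *Every weak\* lsc multifunction $G:A\to2^A$ with nonempty convex values satisfies $\inf\{\|x-y\|:x\in A,\ y\in G(x)\}=0$.*

(iii) *If $\phi:A\times A\to\mathbb R$ satisfies* (R), *is nonnegative on the diagonal, and is quasiconvex and $1$-Lipschitz in norm in its second variable, then some $\bar x\in A$ satisfies $\phi(\bar x,y)\ge0$ for all $y\in A$.*

*Moreover, the critical tolerance of the unit ball of $E^*$ is $0$ if* (i) *holds, and $1$ otherwise.*

Proof. Assume (i). Then $\iota(A)=0$ by Remark 1.1, and Theorem 2.2 gives (ii). For (iii), apply Theorem 2.3 with $B$ a point, $K\equiv A$, $C=\mathbb R_+$ and $F(t,y,x)=\phi(x,y)$. It shows that the sets $\{x:\phi(x,y)\ge-\varepsilon\text{ for all }y\}$ are nonempty for $\varepsilon>0$. They are closed by (R), so they have a common point.

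Now let $E$ contain $\ell^1$, and let $0<r<1$. By James's distortion theorem [7], the unit ball of $E$ contains a sequence with $\|\sum c_ne_n\|\ge r\sum|c_n|$. By the Hahn–Banach theorem, this sequence is independent at $(-r,r)$ on the dual ball. So the critical tolerance of that ball is at least $1$, and (ii) fails. Taking $x=0$ shows that it is at most $1$. Finally, the function (5), restricted to $A'\times A'$, violates (iii). $\square$

### 3.2. Approximately invariant distributions

Let $A$ be the set of probability measures on $[0,1]$ with the topology of weak convergence. By Example 2.1, an lsc convex-valued multifunction on $A$ may have no ε-fixed points in total variation. They always exist for the Kolmogorov distance, although this distance is not continuous on $A\times A$.

**Corollary 3.2.** *Let $G:A\to2^A$ be lsc with nonempty convex values. For every $\varepsilon>0$ there are $\mu\in A$ and $\nu\in G(\mu)$ with*
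$$\sup_{0\le s\le1}|\mu[0,s]-\nu[0,s]|\le\varepsilon .$$

Proof. Let $\mathcal F$ consist of the functions $\mu\mapsto\pm\int g\,d\mu$, where $g:[0,1]\to[0,1]$ is continuous and nondecreasing. Then $\rho$ is the Kolmogorov distance. By Helly's selection theorem and dominated convergence, every sequence in $\mathcal F$ has a subsequence converging pointwise on $A$. Hence $\iota(A)=0$, and Theorem 2.2 applies. $\square$

### 3.3. Approximate quasioptimization problems and generalized games

Let $A=A_1\times\dots\times A_k$, where each factor has a test family with metric $\rho_i$. Player $i$ minimizes a bounded cost $c_i(x,\cdot):A_i\to\mathbb R$ over a nonempty convex set $K_i(x)\subseteq A_i$. Denote the infimum by $m_i(x)$. The case $k=1$ is a scalar quasioptimization problem.

**Corollary 3.3.** *Assume, for each $i$, that*

(i) *$\iota(A_i)=0$, and each $c_i(x,\cdot)$ is quasiconvex and $1$-Lipschitz for $\rho_i$;*

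(ii) *for every real $c$, the multifunction $x\mapsto\{y\in K_i(x):c_i(x,y)<c\}$ is lsc;*

(iii) *the function $m_i$ is lsc.*

*Then for every $\varepsilon>0$ there is $\bar x\in A$ such that, for all $i$,*
$$\rho_i(\bar x_i,K_i(\bar x))\le\varepsilon,\qquad c_i(\bar x,\bar x_i)\le m_i(\bar x)+2\varepsilon .$$

Proof. Give $A$ the union of the test families of its factors. Then $\rho=\max_i\rho_i$. Also $\iota(A)=0$, since an independent sequence would have a subsequence in a single family. The sets
$$G_i(x)=\{y\in K_i(x):c_i(x,y)<m_i(x)+\varepsilon\}$$
are nonempty and convex. Given $y\in G_i(x)$, choose $c$ with $c_i(x,y)<c<m_i(x)+\varepsilon$. The second inequality persists near $x$ by (iii), so (ii) shows that $G_i$ is lsc. Apply Theorem 2.1 to the identity of $A$ and $G=\prod_iG_i$, and use the Lipschitz condition. $\square$

No upper semicontinuity of the constraints is needed here. Compared with Prokopovych's ε-equilibrium theorem for payoff secure games [12], the securing deviation may move with the state, at the price of the conditions involving $\rho_i$ in (i).
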